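# On the Value of Sample Queries for Every Class of Multicategory Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a learner of $M$-category classification who may name, adaptively, the pattern class from which each training example is drawn. Ratsaby [2003] showed how to tune these sample queries so as to minimize an upper bound on the loss. We ask what they can do for the loss itself. In the case of zero Bayes loss, we determine the minimax loss over all adaptive learners for every class of classifiers, all *a priori* probabilities $p_i$ and every budget $n$, up to an absolute constant factor and an additive term of order $M/n$. For large $n$ the answer is $K/n$, where $K$ is the optimal worst-case value of $(\sum_i\sqrt{p_ie_i})^2$ and $e_i$ counts the leave-one-out mistakes on pattern class $i$. Losses below $M/n$ are determined up to a factor of order $\log M$ and an exponentially small term. One sampling rule serves all classifier classes: query each pattern class according to its row and column sums in the current confusion matrix. It needs no knowledge of the complexity of the Bayes classifier. It uses $1+\lceil\log_2\log_2M\rceil$ rounds, which is optimal up to an additive constant. For linear discriminants we find that sample queries gain only a constant factor, whatever the priors.

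*Key words:* Multicategory classification, Sample queries, Active class selection, Minimax loss, One-inclusion graph, Structural Risk Minimization

## 1 Statement of the Problem

There are $M\ge2$ pattern classes, with known *a priori* probabilities $p_i>0$ and unknown class-conditional distributions $P_i$ on a feature space $X$. A classifier $f:X\to\{1,\dots,M\}$ has conditional losses $L_i(f)=P_i(f(x)\ne i)$ and loss

$$L(f)=\sum_{i=1}^Mp_iL_i(f).$$

Let $\mathcal C$ be any class of classifiers. Its members may be undefined at some points, as a linear discriminant is at a tie. The problem $P=(P_1,\dots,P_M)$ is *realizable* by $\mathcal C$ if some $c\in\mathcal C$ has $L(c)=0$. We assume that such a problem exists.

A *sample query* names a pattern class $i$ and returns an independent draw from $P_i$. A learner chooses each query in the light of the earlier answers, may randomize, and may output any classifier $\hat c$. It uses $r$ *rounds* if it submits its queries in $r$ batches. A *passive example* is the answer to a query whose class was drawn according to $p$. We study the minimax loss

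$$R_n=R_n(\mathcal C,p)=\inf_{\text{learners with at most }n\text{ queries}}\ \ \sup_{P\text{ realizable by }\mathcal C}\mathrm EL(\hat c).$$

Throughout, *const* denotes a positive absolute constant, independent of $M$, $p$, $\mathcal C$ and $n$. For a nonnegative vector $v$ and a set $B$ of pattern classes we write $v(B)=\sum_{i\in B}v_i$ and $\|v\|=\sum_iv_i$, and we take $0/0=0$. A labeled example is written $z=(x,y)$. Adding it to a set $S$ gives $S+z$, and removing it gives $S-z$. As is customary for one-inclusion methods, we assume that the learning rules constructed are measurable. This is no restriction when $X$ is countable.

## 2 Learning Classification from Chosen Pattern Classes

Passive learning is now well understood. Its minimax loss is governed by the number of leave-one-out mistakes that the best predictor must make on a finite sample, cf. Haussler et al. [1994], Daniely & Shalev-Shwartz [2014]. This number is bounded exactly when the DS dimension is finite [Brukhim et al., 2022], and the two are of the same order [Pabbaraju, 2026].

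Any learner with $n$ sample queries can be simulated by drawing $n$ examples from every pattern class. For $M=2$ the model is therefore essentially the two-oracle model, cf. Haussler et al. [1991]. For many categories the whole difficulty lies in the dependence on $M$ and $p$, which is why we require absolute constants.

### 2.1 Sampling Criteria

Ratsaby [1998, 2003] represents a classifier by $M$ boolean components of VC-dimensions $k_i$. He selects these by Structural Risk Minimization (SRM) and steers the subsample sizes $m_i$ towards the minimizer of

$$\sum_{i=1}^Mp_i\sqrt{\frac{k_i\ln m_i}{m_i}}.\tag{1}$$

He points out that this optimizes an upper bound, and he claims no optimality among querying strategies. This leaves the following question.

**Question:** Given $\mathcal C$ and $p$, how small a loss can sample queries achieve, and how should they be allocated to achieve it?

The model was later studied under the name *active class selection*. Lomasky et al. [2007] and Kottke et al. [2021] propose and test heuristics, such as sampling the classes whose current accuracy is low. Bunse & Morik [2021] bound the effect of training with class proportions that differ from the true ones. These works do not determine the minimax loss. The class-conditional queries of Balcan & Hanneke [2012] are different, since they search a pool chosen by the learner.

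The closest theory is that of learning from several distributions on demand, cf. Blum et al. [2017], Chen et al. [2018], Nguyen & Zakynthinou [2018]. There the criterion is the largest of the $M$ losses, and the bounds are in terms of the VC-dimension alone. Haghtalab et al. [2025] show that $r$ rounds then cost a factor $M^{\Theta(1/r)}$, up to logarithms.

Here we answer the Question for each individual class $\mathcal C$. To our knowledge this is the first such characterization for adaptive sample queries.

## 3 What querying for examples can achieve

### 3.1 Motivation

Suppose that a predictor makes $e_i$ leave-one-out mistakes on pattern class $i$. Heuristically its loss is $\sum_ip_ie_i/m_i$, and the minimum of this over $\|m\|=n$ is $(\sum_i\sqrt{p_ie_i})^2/n$.

But the $e_i$ are not fixed attributes of the pattern classes. A point that may belong to either $i$ or $j$ can be settled by sampling either class, and the predictor decides which of them bears the mistake. The $e_i$ also depend on the sample, and hence on the allocation that they are meant to determine. The following example shows how much the first effect can matter.

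**Example 1** Let $p_i=1/M$. Each pattern class has one point with a known label. There are also points $x_{i,l}$, for $2\le i\le M$ and $1\le l\le k$, each of which may be labeled $1$ or $i$ freely. Query only class 1, and label each unseen $x_{i,l}$ by $i$. The expected loss is at most $k/n$, since a point of mass $t$ contributes $t(1-t)^n\le1/n$ to $\mathrm EL_1$.

On the other hand, suppose that a learner always queries each class at most $\mu$ times in expectation, where $\mu\ge Mk$. Lemma 4 below, applied with all $m_i=\mu$ and all labelings, shows that its worst-case loss is at least $k/(320\mu)$. So for large $n$ passive sampling loses a factor of order $M$. The components have VC-dimensions $k_1=(M-1)k$ and $k_i=k$ for $i\ge2$. For these, the minimizer of (1) is asymptotically proportional to $k_i^{1/3}$, and it loses a factor of order $M^{2/3}$.

### 3.2 The Minimax Loss of a Classifier Class

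With $M$ queries the learner obtains one example of each pattern class, so we measure complexity relative to such examples. *Anchors* are points $a=(a_1,\dots,a_M)$ such that some $c\in\mathcal C$ has $c(a_i)=i$ for all $i$. Given $a$, a *sample* is a finite set $U$ of labeled non-anchor points such that a single $c\in\mathcal C$ is correct on $U$ and on the anchors.

**Definition 1** (Query complexity) *A predictor $A$ assigns a classifier $A_S$ to each sample $S$. Let $e_i(A,U)$ be the number of $z=(x,i)\in U$ with $A_{U-z}(x)\ne i$. Define*

$$K=K(\mathcal C,p)=\sup_a\ \inf_A\ \sup_U\Big(\sum_{i=1}^M\sqrt{p_i\,e_i(A,U)}\Big)^2 .$$

With $\sum_ie_i$ in place of the square, and without anchors, this is the quantity that governs passive learning. By the Cauchy-Schwarz inequality the square is at most $\sum_ie_i$, with equality when $e_i$ is proportional to $p_i$.

For a finite budget we use a dual quantity, defined by finite obstructions. Let $m$ be a vector of positive reals. A sample is *admissible* (for $m$) if it has at most $m_i$ examples with label $i$, for every $i$. An example with label $i$ has *weight* $\omega_i=p_i/m_i$, and $\omega(\cdot)$ denotes the total weight of a set of examples.

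**Definition 2** (Ambiguity) *Let $F$ be a nonempty family of admissible samples, all on the same set of points. For $T\in F$ and a set $B$ of pattern classes, let $\mathrm{Amb}_F(T,B)$ consist of those $(x,i)\in T$ with $i\notin B$ for which changing the label of $x$ to some other $j\notin B$ gives a member of $F$. Define*

$$\rho(s)=\sup_{a,m,F}\ \min_{T\in F}\ \min_{B:\,m(B)\le s}\ \omega\big(\mathrm{Amb}_F(T,B)\big).$$

One may think of $m_i$ as the price of learning pattern class $i$ completely. Then $\rho(s)$ is the ambiguity that survives every purchase of total price at most $s$. Replacing $m$ by $tm$, for $t\ge1$, shows that $s\rho(s)$ is nondecreasing.

We now state the main theorem.

**Theorem 1** *For every $\mathcal C$, $p$ and $n\ge1$,*

$$\frac{\rho(n)}{160}\ \le\ R_n\ \le\ const\Big(\rho(n)+\frac Mn\Big).\tag{2}$$

*Moreover,*

$$R_n\le const\,\frac{K+M}n\qquad\text{and}\qquad K\le const\Big(\liminf_{n\to\infty}nR_n+M\Big).\tag{3}$$

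The proof is in Section 4. In particular, when $K$ is finite, $R_n+M/n$ is within an absolute constant factor of $(K+M)/n$ for all large $n$.

The next two corollaries are proved in Section E. The first covers the structures used by Ratsaby. The second shows that for a standard classifier class, queries do not improve the order of the minimax loss.

**Corollary 1** *If the sets $\{x:c(x)=i\}$, $c\in\mathcal C$, have VC-dimension at most $k_i$, where $k_i\ge1$, then $K\le(\sum_i\sqrt{p_ik_i})^2$. Hence $nR_n\le const\,((\sum_i\sqrt{p_ik_i})^2+M)$.*

**Corollary 2** *Let $\mathcal C$ consist of the classifiers on $\mathbb R^d$, $d\ge4$, that select the strictly largest of $M$ affine scores. For every $p$ and every $n\ge d/\min_ip_i$ we have $R_n\ge const\,Md/n$. Passive examples achieve expected loss at most $M(d+1)/(n+1)$.*

Losses below $M/n$ require one more notion, which is also the building block of our algorithm.

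**Definition 3** (Rule with exemptions) *Given $a$, an $(m,s)$-rule assigns to each admissible sample $S$, possibly at random, a classifier $g_S$ and a set $B_S$ of exempt pattern classes with $m(B_S)\le s$. Its cost is*

$$\sup_{U\text{ admissible}}\ \sum_{z\in U}\omega_y\,\mathbf P\big(y\notin B_{U-z},\ g_{U-z}(x)\ne y\big).$$

*Let $\lambda(s)$ be the supremum, over $a$ and $m$, of the infimum of the costs of $(m,s)$-rules.*

We always take $g_S$ to be correct on $S$ and on the anchors, which does not affect the cost. For $t\ge1$ a $(tm,ts)$-rule restricts to an $(m,s)$-rule of at most $t$ times its cost. Hence $s\lambda(s)$ is nondecreasing.

**Theorem 2** *Let $\tau=\lceil7\log_2M\rceil$. For every $\mathcal C$, $p$ and $n\ge1$,*

$$\lambda(n)/24\ \le\ R_n\ \le\ 1024\,\tau\,\lambda(n)+2^{3-n/(8M\tau)}.$$

The proof is in Section C.

**Remark 1** Some additive term is needed in (3). Let $M$ be even and $p_i=1/M$. Besides anchors with known labels, take points $x_j$ labeled $2j$, of which at most one may be relabeled $2j-1$. Then $K\le1/M$. Now let $n\ge M$ and $m_i=8n/M$. On the empty sample an $(m,n)$-rule exempts at most $M/8$ classes, so for some $j$ it exempts neither $2j-1$ nor $2j$ with probability at least $3/4$. One of the two samples on the single point $x_j$ then gives cost at least $3/(64n)$. By Theorem 2, $R_n\ge1/(512n)$.

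### 3.3 An On-Line Learning Algorithm

In Definition 2 the set $B$ may depend on the whole labeled sample, including the example to be predicted. A learner cannot use such a set. The first lemma removes this dependence.

**Lemma 1** *For all $a$, $m$ and $s>0$ there is a deterministic $(m,16s)$-rule of cost at most*

$$16\min\{\rho(s),(K+1)/s\}+64M\max_i\omega_i .$$

The proof is in Section A.

To *sample according to $m$* means the following. Draw independent $n_i$, each Poisson with mean $m_i/4$ conditioned on $n_i\le m_i$. Query class $i$ exactly $n_i$ times. Let $S$ be the set of distinct non-anchor examples obtained.

**Lemma 2** *Suppose that some $c\in\mathcal C$ has zero loss and is correct on the anchors. If $S$ is sampled according to $m$, then any $(m,s)$-rule of cost $\epsilon$ satisfies*

$$\mathrm E\sum_{i\notin B_S}p_iL_i(g_S)\le4\epsilon+\sum_ip_i2^{1-m_i/2}.$$

The proof is in Section B.

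Lemma 2 says nothing about the exempt classes. For these we fall back on the previous classifier. The *splice* of $f$ and $g$ along $B$ is the classifier that outputs $f(x)$ if $f(x)\in B$, and $g(x)$ otherwise. The splice can inherit mistakes of $f$ whose true or predicted label is in $B$. To keep those few, we make it expensive to exempt a class involved in many mistakes.

**Principle 1** *Query each pattern class in proportion to the number of current mistakes in which it appears, either as the true label or as the predicted label.*

As in SRM, the algorithm is given a finite or countable family of classes $\mathcal C^k$, and is not told which one contains the Bayes classifier.

**Learning Algorithm CQ** (Confusion Queries)

**Given:** Classes $\mathcal C^k$ with penalties $\gamma_k\ge0$ such that $\sum_ke^{-\gamma_k}\le1$. A budget $n\ge40M$. A number of rounds $1\le r\le r_0$, where $r_0=1+\lceil\log_2\log_2M\rceil$.

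**Let:** $N_t=2^{t-1}\lfloor n/(10\cdot2^r)\rfloor$ and $\beta_t=M^{-2^{1-t}}/32$.

**Initialization:** Query each pattern class once, to obtain the anchors. Let $f_0$ be any classifier.

**For** $t=1,\dots,r$ **Do:**

1. If $t=1$, set $V=0$. Otherwise take $N_t$ fresh passive examples, and let $V_i$ count those with $f_{t-1}(x)\ne y$ and $i\in\{y,f_{t-1}(x)\}$.
2. Sample $S$ according to $m$, where $m_i=N_t\,(p_i+1/M+V_i/\|V\|)$.
3. For each $k$, apply to $S$ the $(m,\beta_tN_t)$-rule that Lemma 1 gives for $\mathcal C^k$. Let $f_{t,k}$ be the splice of $f_{t-1}$ and $g_S$ along $B_S$. If $\mathcal C^k$ is inconsistent with $S$ and the anchors, let $f_{t,k}=f_{t-1}$.
4. Take $N_t$ fresh passive examples. Let $f_t$ be an $f_{t,k}$ that minimizes its number of mistakes on them plus $\gamma_k$.

**Output:** $f_r$. □

**Theorem 3** *Algorithm CQ uses at most $n$ queries and $r$ rounds. Let $d_k=\min\{n\rho(n),K+1\}$, computed for $\mathcal C^k$. For every $k$ and every problem realizable by $\mathcal C^k$,*

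$$\mathrm EL(f_r)\le const\ M^{2^{1-r}}\,\frac{d_k+M+\gamma_k}n .$$

The proof is in Section 4.2.

**Remark 2** For $r=r_0$ we have $M^{2^{1-r}}\le2$. By the lower bound in (2), the loss is then at most $const\,(R_n(\mathcal C^k,p)+(M+\gamma_k)/n)$. So the algorithm competes with every fully adaptive learner that knows $k$. Steps 1 and 2, which allocate the queries, use only the priors and the confusion counts.

The number of rounds cannot be reduced by more than an additive constant.

**Theorem 4** *For every $M\ge2$ and $r\ge1$ there is a class $\mathcal C$ such that, for $p_i=1/M$ and all large $n$, every learner with $n$ queries and $r$ rounds has worst-case expected loss at least $const\ M^{1/(2^r-1)}R_n$.*

The proof is in Section D.

## 4 Technical Results

### 4.1 A lower bound for adaptive learners

Fix $a$, $m$ and a learner with output $\hat c$. For an admissible sample $U$, let $P^U$ be the problem in which $P_i$ gives mass $1/(16m_i)$ to each point of $U$ with label $i$, and the rest to $a_i$. This problem is realizable. The use of heavy points goes back to Ehrenfeucht et al. [1989]. Write $\mathbf P^U$ and $\mathrm E^U$ for a run of the learner on $P^U$, and $n_i$ for the number of its queries to class $i$. By the definition of the loss,

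$$\sum_{z\in U}\omega_y\,\mathbf P^U(\hat c(x)\ne y)\le16\,\mathrm E^UL(\hat c).\tag{4}$$

**Lemma 3** *Let $U=S+z$ be admissible, with $z\notin S$. For every event $G$ determined by the run,*

$$\mathbf P^U(G,\ x\text{ is not drawn})\le\mathbf P^S(G),\qquad\mathbf P^S(G,\ n_y\le4m_y)\le\tfrac32\,\mathbf P^U(G).$$

**PROOF.** Fix the learner's internal randomness. Let $\alpha\ge15/16$ be the mass of $a_y$ in $P^S$. Consider a run that avoids $x$ and draws $a_y$ exactly $l$ times. Its probability under $P^U$ is $(1-1/(16\alpha m_y))^l$ times its probability under $P^S$. This factor is at most 1. If $l\le4m_y$, it is at least $1-4/15>2/3$. □

**Lemma 4** *Let $F$ be as in Definition 2, and let $B(T)=\{i:\mathrm E^Tn_i>m_i\}$. Then*

$$\max_{T\in F}\mathrm E^TL(\hat c)\ge\frac1{160}\min_{T\in F}\omega\big(\mathrm{Amb}_F(T,B(T))\big).$$

**PROOF.** Let $T\in F$ and $(x,i)\in\mathrm{Amb}_F(T,B(T))$. Put $S=T-(x,i)$, and choose $j\notin B(T)$, $j\ne i$, with $T'=S+(x,j)\in F$.

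Under $\mathbf P^T$, each of the events $n_i>4m_i$ and $n_j>4m_j$ has probability at most $1/4$, by Markov's inequality. The point $x$ appears among the first $\lfloor4m_i\rfloor$ draws from class $i$ with probability at most $1/4$. So with probability at least $1/4$, $x$ is not drawn and $n_j\le4m_j$. Split this event according to whether $\hat c(x)=i$. Applying Lemma 3 to $T$ and then to $T'$ gives

$$\tfrac14\le\mathbf P^T(\hat c(x)\ne i)+\tfrac32\,\mathbf P^{T'}(\hat c(x)=i).\tag{5}$$

Let $\pi$ be the probability distribution on $F$ with $\pi(T)$ proportional to $\prod_{z\in T}\omega_y^{-1}$. Then $\pi(T)\omega_i=\pi(T')\omega_j$. Multiply (5) by this number and sum over all such $T$ and $(x,i)$. For given $T'$ and $x$, the label $i$ determines $T$, and the events $\hat c(x)=i$, $i\ne j$, are disjoint mistakes. Therefore

$$\frac14\sum_T\pi(T)\,\omega\big(\mathrm{Amb}_F(T,B(T))\big)\le\frac52\sum_T\pi(T)\sum_{z\in T}\omega_y\mathbf P^T(\hat c(x)\ne y).$$

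By (4), the right side is at most $40\max_T\mathrm E^TL(\hat c)$. □

### 4.2 Analysis of Algorithm CQ

We begin with three facts that are used again in Section 4.3.

**Lemma 5**

*(a) If the splice of $f$ and $g$ along $B$ errs on $(x,y)$, then either $f(x)\ne y$ and $\{y,f(x)\}$ meets $B$, or $y\notin B$ and $g(x)\ne y$.*

*(b) Let each $V_i$ be a sum of independent $[0,1]$-valued variables, with $\mathrm EV_i=Nv_i$ and $N>0$. Let $B$ be any random set with $V(B)\le\beta\|V\|$. Then $\mathrm E\,v(B)\le2\beta\|v\|+4M/N$.*

*(c) Let $\beta_t$ be as in Algorithm CQ, and let $N_t=2N_{t-1}>0$. Suppose that $\ell_1\le\Delta/(\beta_1N_1)$, and that $\ell_t\le8\beta_t\ell_{t-1}+\Delta/(\beta_tN_t)$ for $t>1$. Then $\ell_t\le2\Delta/(\beta_tN_t)$ for all $t$.*

**PROOF.** (a) If $f(x)\in B$, the first alternative holds. Otherwise $g(x)\ne y$. Then either $y\notin B$, or $y\in B$ and hence $f(x)\ne y$.

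(b) The variance of $V_i$ is at most its mean. By Chebyshev's inequality,

$$\mathrm E(Nv_i-2V_i)_+\le Nv_i\,\mathbf P(V_i<Nv_i/2)\le4 .$$

Now take expectations in $Nv(B)\le2\beta\|V\|+\sum_i(Nv_i-2V_i)_+$.

(c) We have $\beta_{t-1}=32\beta_t^2$. So $8\beta_t\cdot2\Delta/(\beta_{t-1}N_{t-1})=\Delta/(\beta_tN_t)$, and the claim follows by induction. □

**PROOF of Theorem 3.** Since $2^r\le4M$ and $n\ge40M$, we have $N_1\ge1$ and $N_r\ge n/40$. Stage $t$ uses at most $5N_t$ queries, so the total is at most $M+n/2\le n$. The anchors, all the passive examples and the first sample $S$ can be requested in one batch. Each later stage needs one more batch.

Let the problem be realizable by $\mathcal C^k$, and put $\ell_t=\mathrm EL(f_t)$. Condition on the anchors and on the stages before $t$. Write $N=N_t$ and $\beta=\beta_t$.

Let $v_i$ be the probability that a passive example has $f_{t-1}(x)\ne y$ and $i\in\{y,f_{t-1}(x)\}$. Thus $\|v\|=2L(f_{t-1})$. By Lemma 5(a),

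$$L(f_{t,k})\le v(B_S)+\sum_{i\notin B_S}p_iL_i(g_S).$$

If $t=1$ then $B_S$ is empty, because every $m_i\ge N/M>\beta N$. If $t>1$ then $m(B_S)\le\beta N$ implies $V(B_S)\le\beta\|V\|$, and Lemma 5(b) gives

$$\mathrm E\,v(B_S)\le4\beta L(f_{t-1})+4M/N .$$

All weights satisfy $\omega_i\le1/N$, and $s\rho(s)\le n\rho(n)$ for $s=\beta N/16$. So the rule has cost at most $256d_k/(\beta N)+64M/N$. Lemma 2 and the inequality $2^{1-m_i/2}\le4/m_i$ give

$$\mathrm E\sum_{i\notin B_S}p_iL_i(g_S)\le\frac{1024\,d_k}{\beta N}+\frac{260M}N .$$

For Step 4, condition also on the candidates. Let $Z_j$ be the number of mistakes of $f_{t,j}$, and let $\hat k$ be the selected index. Since $Z_j$ is binomial, $\mathrm Ee^{-Z_j}\le e^{-NL(f_{t,j})/2}$. Summing over $j$ gives

$$\mathrm E\exp\big(NL(f_t)/2-Z_{\hat k}-\gamma_{\hat k}\big)\le\sum_je^{-\gamma_j}\le1 .$$

By Jensen's inequality and the choice of $\hat k$, it follows that $\mathrm EL(f_t)\le2L(f_{t,k})+2\gamma_k/N$.

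Together these bounds give the hypothesis of Lemma 5(c) with $\Delta=2048(d_k+M+\gamma_k)$. Hence $\ell_r\le2\Delta/(\beta_rN_r)$, which is the stated bound. □

### 4.3 From bounded ambiguity to a single predictor

Lemma 1 provides a different rule for each $m$, whereas Definition 1 asks for one predictor. We obtain it by running a version of Algorithm CQ inside a finite sample.

**Lemma 6** *Let $D=\sup_ss\rho(s)$. Then $K\le const\,(D+M)$.*

**PROOF.** Assume that $D$ is finite. Fix the anchors and an integer $u\ge1$. Let $r=r_0$ and $\theta_t=2^{t-r-3}$. We define a random procedure on any sample $W$ of size at most $u$.

Start with a fixed classifier $f_0$ and with $w^0_i=p_i+1/M$. At stage $t=1,\dots,r$, draw two fresh subsets $W_t$ and $S_t$ of $W$. Each contains every example independently with probability $\theta_t$. Put

$$V_i=\sum_{z\in W_t}\frac{p_y}{w^{t-1}_y}\,1\{f_{t-1}(x)\ne y,\ i\in\{y,f_{t-1}(x)\}\},\qquad w^t=\frac{w^{t-1}+w^0}2+\frac V{\|V\|}.$$

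By induction, $w^t\ge w^0$, $w^t\ge w^{t-1}/2$ and $\|w^t\|\le4$. Let $m=Mu\,w^t$, so that every sample of size at most $u$ is admissible. Apply the $(m,Mu\beta_t)$-rule of Lemma 1 to $S_t$, obtaining $g$ and $B$ with $w^t(B)\le\beta_t$. Let $f_t$ be the splice of $f_{t-1}$ and $g$ along $B$.

We track the quantity

$$\Psi_t=\sum_{z\in W}\frac{p_y}{w^t_y}\,1\{f_t(x)\ne y\}.$$

Condition on the earlier stages. Let $v_i$ be the sum that defines $V_i$, taken over all of $W$, so that $\|v\|=2\Psi_{t-1}$. By Lemma 5(a),

$$\Psi_t\le2v(B)+\sum_{z\in W\setminus S_t}\frac{p_y}{w^t_y}\,1\{y\notin B,\ g(x)\ne y\}.\tag{6}$$

For $t=1$ the set $B$ is empty, since $w^1_i\ge1/M>\beta_1$. For $t>1$, Lemma 5(b) with $N=\theta_t$ gives $\mathrm E\,v(B)\le4\beta_t\Psi_{t-1}+4M/\theta_t$.

Now condition also on $W_t$. The event $z\in S_t$ is independent of $S_t-z$. So the last sum in (6) has expectation

$$\frac{1-\theta_t}{\theta_t}\,\mathrm E\sum_{z\in S_t}\frac{p_y}{w^t_y}\,1\{y\notin B_{S_t-z},\ g_{S_t-z}(x)\ne y\}\le\frac{256D/\beta_t+64M}{\theta_t},$$

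by Lemma 1 and the identity $p_y/w^t_y=Mu\,\omega_y$. Thus Lemma 5(c) applies with $\ell_t=\mathrm E\Psi_t$, $N_t=\theta_t$ and $\Delta=256(D+M)$. Since $\beta_r\ge1/64$ and $\theta_r=1/8$, we get $\mathrm E\Psi_r\le const\,(D+M)$.

Define $A_S(x)$ to be a most probable value of $f_r(x)$ when the procedure is run with $W=S$ and $u=|S|+1$.

Take any nonempty sample $U$, and run the procedure with $W=U$ and $u=|U|$. A given $z\in U$ lies in none of the $2r$ subsets with probability at least $1/2$. Conditioned on this, the run is distributed as the run that defines $A_{U-z}$. Hence $A_{U-z}(x)\ne y$ implies $\mathbf P(f_r(x)\ne y)\ge1/4$.

Write $e_i=e_i(A,U)$, and let $Y_i$ count how many of these $e_i$ examples $f_r$ also misclassifies. Then $Y_i\le e_i$ and $\mathrm EY_i\ge e_i/4$, so $\mathrm E\sqrt{Y_i}\ge\mathrm EY_i/\sqrt{e_i}\ge\sqrt{e_i}/4$. By the Cauchy-Schwarz inequality,

$$\sum_i\sqrt{p_ie_i}\le4\,\mathrm E\sum_i\sqrt{p_iY_i}\le4\,\mathrm E\sqrt{\|w^r\|\Psi_r}\le8\sqrt{\mathrm E\Psi_r}.$$

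Squaring proves the lemma. □

**PROOF of Theorem 1.** For a learner with at most $n$ queries, the sets in Lemma 4 satisfy $m(B(T))\le n$. This gives the lower bound in (2). The upper bounds on $R_n$ in (2) and (3) are trivial for $n<40M$. Otherwise they follow from Theorem 3 with the single class $\mathcal C$, penalty 0 and $r=r_0$. Finally, (2) and the monotonicity of $s\rho(s)$ give $D\le160\liminf nR_n$. Lemma 6 then yields the second part of (3). □

## 5 Conclusions

We have determined the minimax loss of learning with sample queries for an arbitrary classifier class. Where passive learning pays for the total number of leave-one-out mistakes, a querying learner pays for $(\sum_i\sqrt{p_ie_i})^2$. Queries therefore help to the extent that the unavoidable mistakes can be distributed over the pattern classes differently from the priors. Sampling by the row and column sums of the confusion matrix realizes this gain in an essentially optimal number of rounds.

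The results assume known priors and zero Bayes loss, as does Ratsaby [2003], and they concern the expected loss. For losses below $M/n$ our bounds differ by a factor of order $\log M$. The rule of Lemma 1 is not computationally efficient in general. A characterization for positive Bayes loss remains open.

## A Proof of Lemma 1

We combine peeling of the one-inclusion graph, cf. Daniely & Shalev-Shwartz [2014], with voting over random subsamples [Breiman, 1996]. Inequality (A.2) is a form of the stability of such votes, cf. Soloff et al. [2024].

Let $\epsilon=\min\{\rho(s),(K+1)/s\}$.

**Claim 1** *Each admissible $T$ can be assigned a set of classes $B(T)$ with $m(B(T))\le s$ and a subset $H(T)\subseteq T$ with $\omega(H(T))\le\epsilon$, and each pair $(S,x)$ can be assigned an asymmetric relation "beats" on the labels, so that the following holds. If $T=S+z$ is admissible, $z\notin S$, and $y$ does not beat $j\ne y$ at $(S,x)$, then*

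$$z\in H(T)\quad\text{or}\quad y\in B(T)\quad\text{or}\quad j\in B(T).\tag{A.1}$$

**PROOF.** Suppose first that $\epsilon=\rho(s)$. For each finite set of points, start with the family $F$ of all admissible samples on it. While $F$ is nonempty, Definition 2 provides $T\in F$ and $B$ with $m(B)\le s$ and $\omega(\mathrm{Amb}_F(T,B))\le\epsilon$. Set $B(T)=B$ and $H(T)=\mathrm{Amb}_F(T,B)$, and remove $T$ from $F$.

Say that $y$ beats $j$ at $(S,x)$ if $S+(x,y)$ is an admissible sample, and $S+(x,j)$ either is not one or was removed earlier. If $T=S+z$ is admissible and $y$ does not beat $j$, then $S+(x,j)$ was still in $F$ when $T$ was removed. This gives (A.1).

Suppose next that $\epsilon=(K+1)/s$, and put $\sigma=\sqrt{K+1}$. Take a predictor $A$ with $\sum_i\sqrt{p_ie_i(A,T)}\le\sigma$ for all $T$. Let

$$B(T)=\big\{i:\ m_i<s\sqrt{p_ie_i(A,T)}/\sigma\big\},$$

and let $H(T)$ consist of the leave-one-out mistakes of $A$ whose labels are outside $B(T)$. Then $m(B(T))\le s$ and $\omega(H(T))\le\sigma^2/s$. Let the label $A_S(x)$ beat all the others. Again (A.1) holds. □

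We now define the rule. For admissible $S$, let $S'$ be a uniformly random subset of $S$, and put

$$B_S=\{j:\mathbf P(j\in B(S'))>1/16\}.$$

Then $m(B_S)\le16\,\mathrm E\,m(B(S'))\le16s$. Let $g_S(x)$ be the label outside $B_S$ that beats each other label outside $B_S$ at $(S',x)$ with probability greater than $1/2$. By asymmetry there is at most one such label. If there is none, let $g_S(x)=1$.

Fix an admissible $U$. For $z\in U$ and $S=U-z$, define

$$h(z)=\mathbf P(z\in H(S'+z)),\qquad\delta_l(z)=\mathbf P(l\in B(S'+z))-\mathbf P(l\in B(S')).$$

Suppose that $y\notin B_S$ and $g_S(x)\ne y$. Then there is another label $j\notin B_S$ that $y$ fails to beat with probability at least $1/2$. By (A.1),

$$\tfrac12\le h(z)+\delta_y(z)+\delta_j(z)+\tfrac18 .$$

So one of the first three terms on the right is at least $1/8$. It follows that

$$1\{y\notin B_S,\ g_S(x)\ne y\}\le8h(z)+64\sum_{l=1}^M\delta_l(z)^2 .$$

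Let $U'$ be a uniformly random subset of $U$. Then $\sum_z\omega_yh(z)=2\,\mathrm E\,\omega(H(U'))\le2\epsilon$.

Let $\xi_z=1$ if $z\in U'$, and $\xi_z=-1$ otherwise. These variables are orthonormal with mean zero, and $\mathrm E[\xi_z1\{l\in B(U')\}]=\delta_l(z)/2$. Bessel's inequality gives

$$\sum_{z\in U}\delta_l(z)^2\le4\,\mathrm{Var}\big(1\{l\in B(U')\}\big)\le1 .\tag{A.2}$$

The cost of the rule is therefore at most $16\epsilon+64M\max_i\omega_i$. □

## B Proof of Lemma 2

Fix $i$, and let $q=\lfloor m_i\rfloor$. For $1\le l\le q$,

$$\mathbf P(n_i=l)=\frac{m_i}{4l}\,\mathbf P(n_i=l-1).\tag{B.1}$$

The factor is at most $1/2$ for the integers $l\in[m_i/2,m_i]$, and there are at least $m_i/2-1$ of these. Hence $\mathbf P(n_i=q)\le2^{1-m_i/2}$.

For an admissible $U$, put

$$\Lambda_i(U)=\sum_{z=(x,i)\in U}\mathbf P\big(i\notin B_{U-z},\ g_{U-z}(x)\ne i\big),$$

where the probability is over the randomness of the rule. Draw a fresh $x$ from $P_i$, and let $G$ be the event that $i\notin B_S$ and $g_S(x)\ne i$. On $G$, the point $x$ is neither an anchor nor a point of $S$. Given $n_i=l-1<q$, the $l-1$ draws from class $i$ and the point $x$ are exchangeable. Therefore

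$$\mathbf P(G\mid n_i=l-1)\le\frac1l\,\mathrm E[\Lambda_i(S)\mid n_i=l].$$

By (B.1), $\mathbf P(G)\le2^{1-m_i/2}+(4/m_i)\,\mathrm E\Lambda_i(S)$. Multiply by $p_i$, sum over $i$, and use $\sum_i\omega_i\Lambda_i(S)\le\epsilon$. □

## C Proof of Theorem 2

*Lower bound.* Fix $a$, $m$ and a learner with at most $n$ queries. For admissible $S$, run the learner on $P^S$. Let $g_S$ be its output, and let $B_S=\{i:n_i>m_i\}$. This is an $(m,n)$-rule. By Lemma 3,

$$\mathbf P\big(y\notin B_{U-z},\ g_{U-z}(x)\ne y\big)\le\tfrac32\,\mathbf P^U(\hat c(x)\ne y).$$

By (4), the cost of the rule is at most 24 times the learner's worst-case expected loss.

*Upper bound.* The bound is trivial for $n<2M$, so let $n\ge2M$. We reweight the pattern classes multiplicatively, as is done in collaborative learning [Blum et al., 2017; Chen et al., 2018; Nguyen & Zakynthinou, 2018].

Draw the anchors, and put $N=n/(4\tau)$. Give each pattern class an initial score of 1. In round $t=1,\dots,\tau$, let $w$ be the normalized vector of scores, and sample according to $m_i=N(w_i+1/M)$. Apply an $(m,N/16)$-rule of cost at most $\lambda(N/16)+\eta$, where $\eta>0$ is arbitrary, to obtain $g_t$ and $B_t$. Double the scores of the classes in $B_t$. At the end, output the plurality vote $\hat c$ of the $g_t$. At most $M+2N\tau\le n$ queries are used.

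Since $w(B_t)\le1/16$, the total score grows by a factor of at most $17/16$ in each round. So the number of rounds in which any one class is exempt is at most

$$\log_2M+\tau\log_2(17/16)\le\tau/4 .$$

If $\hat c$ errs on $(x,i)$, then at least $\tau/2$ of the $g_t$ err there, and at least $\tau/4$ of these have $i\notin B_t$. By Lemma 2,

$$\mathrm EL(\hat c)\le\frac4\tau\sum_t\mathrm E\sum_{i\notin B_t}p_iL_i(g_t)\le16\big(\lambda(N/16)+\eta\big)+2^{3-N/(2M)}.$$

Finally use $\lambda(N/16)\le64\tau\lambda(n)$, and let $\eta\to0$. □

## D Proof of Theorem 4

We hide one hard pair of classes among levels of easier ones, as Haghtalab et al. [2025] do for on-demand sampling. Here the levels are spaced doubly exponentially, like the grids used for batched bandits [Perchet et al., 2016].

Let $G=\lfloor M^{1/(2^r-1)}/64\rfloor$. If $G=0$ the statement is trivial, so assume that $G\ge1$. Define $s_r=1$ and $s_{t-1}=8^{r-t+1}Gs_t^2$. Then

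$$s_0=G^{2^r-1}\,8^{2^{r+1}-r-2}\le M/8,$$

so $J=\sum_{t=0}^rs_t\le M/4$. Let $Q$ be a large common multiple of the numbers $2^{r-t}s_t$, and put $\kappa_t=(Q/(2^{r-t}s_t))^2$. Then

$$\sum_{t=0}^rs_t\sqrt{\kappa_t}\le2Q,\qquad s_{t-1}\kappa_t=2^{r-t+3}GQ^2,\qquad\kappa_t\le\kappa_r=Q^2 .\tag{D.1}$$

*The class.* Let $\mathbb F$ be a finite field with at least $2Q^2$ elements. The space $X$ consists of $M$ anchors with fixed labels, and of the points $(j,\xi,\zeta)$ with $1\le j\le J$ and $\xi,\zeta\in\mathbb F$. Polynomials $\varphi_1,\dots,\varphi_J$ define the classifier that labels $(j,\xi,\zeta)$ by $2j-1$ if $\zeta=\varphi_j(\xi)$, and by $2j$ otherwise.

For a vector $k$ of positive integers with $\sum_j\sqrt{k_j}\le2Q$, let $\mathcal C^k$ consist of the classifiers with $\deg\varphi_j<k_j$ for all $j$. Let $\mathcal C$ be the union of these classes, of which there are at most $(2Q)^M$.

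In $\mathcal C^k$ the components $2j-1$ and $2j$ have VC-dimension at most $k_j$, because $k_j$ points of the graph determine $\varphi_j$. By Corollary 1, $K(\mathcal C^k,p)\le(4Q+M)^2/M$. Apply Theorem 3 with $r_0$ rounds and $\gamma_k=M\ln(2Q)$. For $Q$ large enough this gives

$$R_n\le const\ Q^2/(Mn).\tag{D.2}$$

*A random problem.* Let $n\ge GQ^2$ and $\nu=GQ^2/n$. Assign levels to the $J$ pairs uniformly at random, with $s_t$ pairs at level $t$. Call the single pair at level $r$ *special*. A pair at level $t$ gets an independent uniform polynomial of degree less than $\kappa_t$.

A query to either class of pair $j$ returns its anchor with probability $1-\nu$. Otherwise the query is *informative*. It then draws a uniform $\xi$, and returns $(j,\xi,\varphi_j(\xi))$ for class $2j-1$, or $(j,\xi,\varphi_j(\xi)+1)$ for class $2j$. The remaining classes always return their anchors. By (D.1), this problem is realizable by $\mathcal C$.

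Fix a learner with $r$ rounds. Let $Y_t$ be the number of informative queries to the special pair in the first $t$ rounds, so that $Y_0=0<\kappa_0$.

For $1\le t\le r$, consider a modified experiment in which the special pair's polynomial has degree less than $\kappa_{t-1}$. In both experiments, any $\kappa_{t-1}$ values of that polynomial at distinct arguments are independent and uniform. So the two can be coupled to agree through round $t-1$ on the event $Y_{t-1}<\kappa_{t-1}$. On that event they request the same batch in round $t$, and can be coupled to have the same $Y_t$.

In the modified experiment the special pair is exchangeable with the $s_{t-1}$ pairs at level $t-1$. It therefore receives at most $n/s_{t-1}$ queries in expectation. By Markov's inequality and (D.1), the original experiment satisfies

$$\mathbf P(Y_{t-1}<\kappa_{t-1},\ Y_t\ge\kappa_t)\le\frac{\nu n}{s_{t-1}\kappa_t}=2^{t-r-3}.$$

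Summing over $t$ gives $\mathbf P(Y_r<\kappa_r)\ge3/4$.

Condition on the levels and on a run with $Y_r<\kappa_r$. Let $j$ be the special pair. At least half of the $\xi\in\mathbb F$ are unseen for this pair, and for each of them $\varphi_j(\xi)$ is uniform. So the points $(j,\xi,\varphi_j(\xi))$ and $(j,\xi,\varphi_j(\xi)+1)$ have the same conditional distribution and different labels. The learner's probabilities of error on them sum to at least 1. Hence its expected loss is at least

$$\frac34\cdot\frac\nu{2M}=\frac{3GQ^2}{8Mn}.$$

Comparing with (D.2) and using $G\ge M^{1/(2^r-1)}/128$ completes the proof. □

## E Proofs of Corollaries 1 and 2

*Corollary 1.* For each $i$, the one-inclusion predictor of Haussler et al. [1994] answers the question "is the label $i$?" with at most $k_i$ leave-one-out mistakes on any sample. Order the pattern classes by decreasing $\alpha_i=\sqrt{p_i/k_i}$. Let $A$ output the first class whose predictor answers yes, or any class if none does.

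A mistake of $A$ on $(x,y)$ requires a mistake at $x$ by some predictor $i$ with $\alpha_i\ge\alpha_y$. Hence $\sum_i\alpha_ie_i(A,U)\le\sum_i\alpha_ik_i$. By the Cauchy-Schwarz inequality,

$$\Big(\sum_i\sqrt{p_ie_i(A,U)}\Big)^2\le\Big(\sum_i\alpha_ik_i\Big)\Big(\sum_i\frac{p_i}{\alpha_i}\Big)=\Big(\sum_i\sqrt{p_ik_i}\Big)^2 .$$

The bound on $R_n$ follows from (3). □

*Corollary 2.* The passive bound is the standard leave-one-out bound. Take the coefficient vector of least norm for which the correct score wins by at least 1 on every training example. By the optimality conditions and Carathéodory's theorem, it is determined by at most $M(d+1)$ examples. So among $n+1$ examples it makes at most $M(d+1)$ leave-one-out mistakes.

For the lower bound we exhibit a family as in Definition 2. Call the $g=\lceil M/4\rceil$ most probable classes *heavy*. Their total probability is at least $1/4$. Give each heavy class $i$ its own $t_i=\lceil Mp_i/4\rceil$ *partners* among the other classes. This is possible because $\sum_it_i\le2g-1\le M-g$. For a partner $j$, let $i(j)$ be its heavy class. For any class $j$ left over, let $i(j)$ be an arbitrary heavy class.

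Let $b=\lfloor d/2\rfloor-1\ge d/5$. We use points $(u,v)$ with $u\in\mathbb R^2$ and $v\in(\mathbb R^2)^b$. Choose distinct unit vectors $u_1,\dots,u_M$ such that, for each non-heavy $j$, the unique heavy vector closest to $u_j$ is $u_{i(j)}$. The anchors are $a_l=(u_l,0)$. For each partner $j$ and each of the $b$ coordinate planes of $v$, take a *ring* of $n+1$ points $(u_j,v)$, with $v$ equally spaced on the unit circle of that plane. Let $F$ consist of all labelings in which every ring of $j$ is labeled $j$, except for at most one point, which is labeled $i(j)$.

To realize these labelings, give a heavy class $i$ the score $\langle u,u_i\rangle$. Give each other class $j$ the score

$$\langle u,u_{i(j)}\rangle+1-\langle\vartheta_j,v\rangle-\Gamma\,(1-\langle u,u_j\rangle),$$

with $\Gamma$ large. All anchors are then labeled correctly. A ring point $(u_j,v)$ is labeled $j$ if $\langle\vartheta_j,v\rangle<1$, and $i(j)$ if $\langle\vartheta_j,v\rangle>1$. In each plane, take the component of $\vartheta_j$ to be zero, or to be $(1+\eta)v$ for the exceptional point $v$ of that ring, with $\eta>0$ small.

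Put $m_i=8np_i$ for heavy $i$, and $m_j=b(n+1)$ for all other classes. The members of $F$ are admissible, since $n\ge d/\min_lp_l$ implies $bt_i\le np_i$. A set $B$ with $m(B)\le n$ contains only heavy classes, and $p(B)\le1/8$. So at least $bM/32$ rings have their heavy class outside $B$.

Consider such a ring, belonging to the partner $j$. If it has an exceptional point, that point is ambiguous and has weight $1/(8n)$. If it has none, all its points are ambiguous, with total weight $p_j/b\ge1/n$. Hence $\rho(n)\ge bM/(256n)$, and Theorem 1 applies. □
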